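\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\sfat}{\mathtt{sfat}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\Rep}{\mathtt{Rep}}
\newcommand{\KL}{\mathrm{KL}}

\title{Uniform convergence at optimal rate and scale\\ for dependent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Hanneke, Moran, and Waknine recently proved that $O(d/\eps^2)$ i.i.d.\ samples give uniform convergence with error $\gamma+\eps$ over any bounded class of fat-shattering dimension $d$ at scale $\gamma$. We remove the independence assumption and keep both the optimal rate and the optimal scale. If the conditional law of each sample has density at most $K$ with respect to a fixed reference distribution, then $O(d\log(eK)/\eps^2)$ samples bring all empirical averages within $\gamma+\eps$ of the averaged conditional expectations. More precisely, the sample complexity is $O(d_\gamma(K)/\eps^2)$, where $d_\gamma(K)$ is the depth of the deepest shattered tree with at most $K$ points on each level. The case $K=1$ is the i.i.d.\ theorem with a smaller dimension, and the case $K=\infty$ is its martingale counterpart. For arbitrary random sequences we prove a bound in terms of the observed likelihood ratios. These bounds are tight up to universal constants in the excess over $\gamma$. We also extend the i.i.d.\ lower bound from empirical averages to all estimators.

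The upper bounds rest on a counting lemma for trees of bounded width, a chaining argument for partial concepts that needs no alignment of covers, and a symmetrization that treats one level set at a time.
\end{abstract}

\section{Introduction}

An average of $n$ bounded observations is typically within $O(1/\sqrt n)$ of its predicted value, and this does not require independence. By the Azuma--Hoeffding inequality, it is enough to predict each observation by its conditional expectation given the earlier ones. A union bound handles finitely many functions in the same way. For infinite classes, dependence matters. Independent samples estimate all thresholds on the line at once, while a sequence that adapts to its past as in a binary search can keep the error of some threshold bounded away from zero.

Let $\F\subseteq[-1,1]^\X$ be a nonempty class,\footnote{We assume that $\X$ is a standard Borel space and that the suprema below are measurable, as they are for countable classes of Borel functions. The letters $C,c$ denote positive universal constants, and $\log$ is the natural logarithm.} and let $X=(X_1,\dots,X_n)$ be any random sequence in $\X$. Write $P_t$ for the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$, and $P_tf=\int f\,dP_t$. We study
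\[
\Rep(\F,X)=\sup_{f\in\F}\Big|\frac1n\sum_{t=1}^n\big(f(X_t)-P_tf\big)\Big|.
\]
For i.i.d.\ samples this is the usual error of uniform convergence. In general one cannot center at the unconditional means, as one coin toss repeated $n$ times shows.

\paragraph{Independent samples.}
Call a value \emph{high} for a threshold $r$ if it is at least $r+\gamma/2$, and \emph{low} if it is at most $r-\gamma/2$. The fat-shattering dimension $\fat_\gamma(\F)$ is the largest number of points, each with its own threshold, on which $\F$ realizes every high/low pattern. Classical results derive error $C\gamma+\eps$ from its finiteness \cite{ABCH,BL}. The logarithmic factors in their sample bounds were removed in \cite{CEP}, and the constant in front of $\gamma$ was reduced to one in \cite{AMMSW}. Alon, Hanneke, Moran, and Waknine \cite{AHMW} achieved the two together. They showed that i.i.d.\ samples satisfy $\Rep(\F,X)\le\gamma+\eps$ with probability $1-\delta$ once
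\begin{equation}\label{eq:source}
n\ge C\,\frac{\fat_\gamma(\F)+\log(2/\delta)}{\eps^2},
\end{equation}
and that empirical averages can do no better in the worst case.

\paragraph{Dependent samples.}
For dependent data, shattered sets give way to shattered trees. A \emph{tree} of depth $\ell$ assigns a point $x_t(\sigma_1,\dots,\sigma_{t-1})\in\X$ to each internal node of the complete binary tree with branches $\sigma\in\{\pm1\}^\ell$. Given a threshold at each node, $\F$ \emph{shatters} the tree if for every branch some $f\in\F$ is high at $x_t$ whenever $\sigma_t=+1$ and low whenever $\sigma_t=-1$. The largest such depth is the sequential dimension $\sfat_\gamma(\F)$, which Rakhlin, Sridharan, and Tewari \cite{RST} used to bound $\Rep(\F,X)$ for arbitrary sequences. Logarithmic factors were removed for binary classes in \cite{ABDMNY} and for real-valued classes in \cite{BDR}; see also the sharp covering bound of Shao and Tao \cite{ST}. These real-valued results lose a constant factor in the scale. Moreover, $\sfat_\gamma$ is infinite already for thresholds.

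Smoothed analysis keeps the ordinary dimensions and restricts the process instead. Fix nonrandom reference distributions $\mu_1,\dots,\mu_n$ and put
\[
\rho_t=\max\Big\{1,\frac{dP_t}{d\mu_t}\Big\},\qquad L_t=\rho_t(X_t),
\]
where $\rho_t=\infty$ on a $\mu_t$-null set carrying the singular part of $P_t$. The sequence is \emph{$K$-smooth} if, for some choice of references, all $L_t\le K$ almost surely. Thus $K=1$ means independence, and $K=\infty$ is no restriction. For a single reference distribution, Haghtalab, Roughgarden, and Shetty \cite{HRS} and Block, Dagan, Golowich, and Rakhlin \cite{BDGR} showed that smooth sequences behave like independent ones in online learning. Their bounds lose logarithmic factors in $n$ and, for real-valued classes, a constant factor in the scale. Weaker forms of smoothness are studied in \cite{BP,BSR}. This leaves the following question.
\begin{center}
\emph{How many dependent samples are needed for error $\gamma+\eps$,\\ when the class is constrained only at scale $\gamma$?}
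\end{center}

\paragraph{Our contribution.}
The \emph{width} of a tree is the largest number of distinct points on one of its levels. For $K\in[1,\infty]$, let $d_\gamma(K)$ be the supremum of the depths of trees of width at most $K$ that $\F$ shatters with \emph{one threshold common to all nodes}. For a binary class $\cH$, write $\dim_K(\cH)$ for the same quantity with the two labels in place of high and low. Let $m_{\gamma,K}(\eps,\delta)$ be the least $m$ such that every $K$-smooth sequence of length at least $m$ has $\Rep(\F,X)\le\gamma+\eps$ with probability at least $1-\delta$.

\begin{framed}
\begin{theorem}[Main result]\label{thm:main}
For every $\F\subseteq[-1,1]^\X$, every $K\in[1,\infty]$, and all $\gamma,\eps,\delta\in(0,1)$,
\[
m_{\gamma,K}(\eps,\delta)\le C\,\frac{d_\gamma(K)+\log(2/\delta)}{\eps^2}.
\]
Here $d_\gamma(K)\le\sfat_\gamma(\F)$, and $d_\gamma(K)\le C\,\fat_\gamma(\F)\log(eK)$ for finite $K$.

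Conversely, for every $\gamma\in(0,1)$ and every binary class $\cH$ with at least two members, there is a class $\F$ such that, for all $K$ and all $\eps,\delta\in(0,c)$,
\[
d_\gamma(K)=\dim_K(\cH),\qquad m_{\gamma,K}(\eps,\delta)\ge c\,\frac{d_\gamma(K)+\log(2/\delta)}{\eps^2}.
\]
For each $d\ge1$, one such class has $\fat_\gamma(\F)=d$ and $d_\gamma(K)\ge d\lfloor\log_2(2K)\rfloor$ for all finite $K$.
\end{theorem}
\end{framed}

Since $d_\gamma(1)\le\fat_\gamma(\F)$, the case $K=1$ contains \eqref{eq:source}. It is stronger even for i.i.d.\ samples, because $d_\gamma(1)$ is the $V_\gamma$-dimension of \cite{ABCH}, which can be much smaller. For example, nondecreasing functions from $\mathbb R$ to $[-1,1]$ have $d_\gamma(1)=1$ and $\fat_\gamma=\lfloor2/\gamma\rfloor$. The case $K=\infty$ is a martingale law of large numbers with optimal rate and scale.

No bound on the likelihood ratios has to be assumed in advance. Let $L_1^*\ge\dots\ge L_n^*$ be $L_1,\dots,L_n$ in decreasing order.

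\begin{theorem}[Arbitrary sequences]\label{thm:path}
Let $\gamma,\delta\in(0,1)$, and let $d\ge1$ be an integer with $d_\gamma(1)\le d$; in particular, $\fat_\gamma(\F)\le d$ suffices. For every random sequence and every choice of references, with probability at least $1-\delta$,
\[
\Rep(\F,X)\le\gamma+\frac Cn\sum_{k=1}^n\min\Big\{1,\sqrt{\frac{d\log(eL_k^*)}k}\Big\}+C\sqrt{\frac{\log(2/\delta)}n}.
\]
The sum is optimal for every profile of ratios. There is a class with $\fat_\gamma(\F)=d$ such that, for all $n$ and all real $K_1\ge\dots\ge K_n\ge1$, some sequence and references satisfy $L_k^*\le K_k$ for all $k$ almost surely, and with probability at least $1/8$,
\[
\Rep(\F,X)\ge\gamma+\frac cn\sum_{k=1}^n\min\Big\{1,\sqrt{\frac{d\log(eK_k)}k}\Big\}.
\]
\end{theorem}

As an illustration, measure dependence by the \emph{total correlation}, the relative entropy of the joint law of $X$ with respect to the product of its marginals.

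\begin{corollary}\label{cor:tc}
Let $\gamma\in(0,1)$, $d\ge1$, $\kappa\ge0$, and $n\ge8d(1+\kappa)$. Over all classes with $\fat_\gamma(\F)\le d$ and all sequences of total correlation at most $\kappa n$,
\[
\sup\E\,\Rep(\F,X)=\gamma+\Theta\bigg(\sqrt{\frac dn\Big(1+\kappa\log\frac n{d(1+\kappa)}\Big)}\bigg).
\]
\end{corollary}

In particular, the i.i.d.\ bound on the expected error survives total correlation as large as $n/\log n$.

Our last result strengthens the lower bound of \cite{AHMW}. Their hard class consists of binary functions plus perturbations of size less than $\gamma/2$. An estimator that ignores the perturbation achieves error $\gamma/2+\eps$ on it, so one might hope to halve the scale in general by abandoning empirical averages. This is impossible.

\begin{theorem}[Arbitrary estimators]\label{thm:est}
For every $\gamma\in(0,1/2]$ and $d\ge3$, there is a countable class $\F\subseteq[-1,1]^\X$ on a countable domain, with $\fat_\gamma(\F)\le d$, such that the following holds. If $\eps,\delta\in(0,c)$ and $n\le c(d+\log(1/\delta))/\eps^2$, then for every map $\widehat E:\X^n\times\F\to\mathbb R$ there is a distribution $\D$ with
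\[
\Pr_{S\sim\D^n}\Big[\sup_{f\in\F}\big|\widehat E(S,f)-\D f\big|>\gamma+\eps\Big]>\delta.
\]
\end{theorem}

Section~\ref{sec:tools} presents the tools and relates them to earlier work. Section~\ref{sec:overview} outlines the arguments, and Section~\ref{sec:proofs} gives them in full.

\section{Technical contributions}\label{sec:tools}

The first two tools concern \emph{partial classes} $\cH\subseteq\{-1,+1,\star\}^\X$, which we always take to be nonempty. Such a class shatters a tree if for every branch $\sigma$ some $h\in\cH$ has $h(x_t)=\sigma_t$ for all $t$. We define $\dim_K(\cH)$ as above. As in \cite{BL,AMMSW,AHMW}, partial classes arise by thresholding. Let $\cH_r$ be obtained from $\F$ by replacing values that are high for $r$ by $+1$, low values by $-1$, and all others by $\star$. Then
\[
d_\gamma(K)=\sup_r\dim_K(\cH_r).
\]

\subsection{Trees of bounded width}

As $K$ grows from $1$ to $\infty$, $\dim_K$ increases from the VC dimension to the Littlestone dimension \cite{Lit}. Trees of width one appear in transductive online learning \cite{HRSS}, and lists of $K$ candidate points per round appear in the hint model of \cite{HHSY}. We need to know that the increase is slow from every starting width.

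\begin{theorem}[Growth in the width]\label{thm:width}
For every partial class $\cH$, every $K\in[1,\infty]$, and every $W\in[1,\infty)$,
\[
\dim_{KW}(\cH)\le C\dim_K(\cH)\log(eW).
\]
\end{theorem}

\subsection{Chaining without alignment}

Follow a uniformly random branch $\sigma$ of a tree. A fixed binary function agrees with about half of its signs. We bound how much more a whole partial class can achieve. To handle unequal likelihood ratios later, we count only some of the nodes, which we call \emph{active}.

\begin{theorem}[Agreement with random signs]\label{thm:agree}
Consider a tree of depth $n$ in which the active nodes of each level carry at most $K\in[1,\infty]$ distinct points. Let $T=T(\sigma)$ be the set of levels at which $\sigma$ visits an active node, and suppose that $|T|\le m$ for every $\sigma$, where $m>0$. Let $w\ge n/m$ and $D\ge\max\{1,\dim_{Kw}(\cH)\}$ be integers. Then, with probability at least $1-e^{-D}$,
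\[
\max_{h\in\cH}\big|\{t\in T:h(x_t)=\sigma_t\}\big|\le\frac{|T|}2+C\sqrt{mD}.
\]
\end{theorem}

For width one with all nodes active, the corresponding bound in expectation is due to Zou \cite{Zou}. The obstacle to chaining is that two approximations of a partial function can disagree wherever it is undefined. Both \cite{AHMW} and \cite{Zou} modify their approximations so that consecutive ones become close. Our proof leaves the approximations unchanged and stops the chain early.

\subsection{Symmetrization at optimal scale}

The third tool transfers Theorem~\ref{thm:agree} to real-valued classes and dependent samples. It combines the tangent sequences of \cite{RST} with a coupling in the spirit of \cite{HRS,BP}, for which we use the Poisson representation of Li and El Gamal \cite{LE}. Real values are handled by integrating over level sets, a classical device for VC-major classes \cite{Dud}. Both of our upper bounds follow from the resulting inequality.

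\begin{theorem}\label{thm:master}
Let $\gamma,\delta\in(0,1)$. For any random sequence and any references, put
\[
n_j=n2^{-j},\qquad u_j=d_\gamma\big(4^jL^*_{\lceil n_j\rceil}\big),\qquad \Psi=\sum_{j\ge0}\min\{n_j,\sqrt{n_ju_j}\}.
\]
With probability at least $1-\delta$, we have $\Rep(\F,X)\le\gamma+C\Psi/n+C\sqrt{\log(2/\delta)/n}$.
\end{theorem}

\section{Proof Overview}\label{sec:overview}

\subsection{Lower bounds}

For Theorems~\ref{thm:main} and~\ref{thm:path}, the sequence walks down a shattered tree. It repeats the current point with random labels and then follows their majority. A level with $K$ points costs a likelihood ratio of at most $K$. The perturbation of \cite{AHMW} adds $\gamma$ to the resulting error.

For Theorem~\ref{thm:est}, the unknown distribution is indexed by a table of signs, and every sample of size $n$ leaves one particular entry hidden. The class contains a function whose mean is nearly $\gamma$ times that entry. No estimator can guess its sign, although these functions together have dimension at most one.

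\subsection{Upper bound}

We first draw a list of candidates from each $\mu_t$. The sample $X_t$ and a ghost copy are then selected from such lists, at positions of the order of their likelihood ratios. Once the lists are fixed, only the signs that distinguish samples from ghosts remain random, and the candidates form a tree whose width is governed by the ratios. Integration over thresholds bounds the deviation by exactly $\gamma$ plus the excess agreement of the classes $\cH_r$ with these signs.

To bound the agreement, let $A_h$ be the set of rounds on which $h$ matches the signs. We construct online predictors $g_0,g_1,\dots$ whose sets $A_{g_j}$ of correct rounds miss less and less of $A_h$. If some $|A_{g_j}|$ exceeds $|A_h|$, we stop, since it is enough to bound $|A_{g_j}|$. Until then,
\[
|A_{g_j}\setminus A_h|\le|A_h\setminus A_{g_j}|.
\]
So $A_{g_j}$ is close to $A_h$ on all rounds, including those where $h$ is undefined. This is the closeness that chaining requires.

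\section{Proofs}\label{sec:proofs}

We prove the three tools in order, and then the results of the introduction.

\subsection{Trees of bounded width}

The next proof adapts Pajor's count of shattered sets \cite{Paj}.

\begin{lemma}[Ordered trees]\label{lem:ordered}
Let $Z_1,\dots,Z_M\subseteq\X$ have at most $K$ points each, and let $D\ge\max\{1,\dim_K(\cH)\}$ be an integer. Suppose that $\cH$ shatters a tree of depth $\ell$ in which each internal node has a mark $b\in[M]$ and a point in $Z_b$, and marks never decrease along a branch. Then
\[
\ell\le2D\log_2\big(15(1+M/D)\big).
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge D$. The \emph{type} of an internal node is the pair formed by its level and its mark. Define a family $S(v)$ of sequences of types at each vertex $v$. At a leaf it contains only the empty sequence. At a node of type $\tau$ with children $v_+,v_-$, let
\[
S(v)=S(v_+)\cup S(v_-)\cup\{(\tau,s):s\in S(v_+)\cap S(v_-)\}.
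\]
The type $\tau$ does not occur below $v$, so $|S(v)|=|S(v_+)|+|S(v_-)|$. The family at the root therefore has $2^\ell$ members.

By induction, $(\tau_1,\dots,\tau_k)\in S(v)$ yields a complete binary tree of depth $k$, embedded in the subtree of $v$ with the branching directions preserved, whose $i$th level consists of nodes of type $\tau_i$. This tree is shattered and has width at most $K$, so $k\le D$. Within a sequence, the levels increase strictly and the marks do not decrease. Hence
\[
2^\ell\le\binom{\ell}{\le D}\binom{M+D}{D}\le\Big(e^2\,\frac\ell D\Big(1+\frac MD\Big)\Big)^D.
\]
Take $D$th roots and use $\ell/D\le2\cdot2^{\ell/(2D)}$ and $2e^2<15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We may assume that $K$ and $D=\dim_K(\cH)$ are finite. If $D=0$, no point receives both labels, and all the dimensions vanish. Otherwise, take a shattered tree of depth $\ell$ and width at most $KW$. Split the points of each level into at most $\lceil KW/\lfloor K\rfloor\rceil\le3W$ sets of size at most $K$, and number these sets level by level. Lemma~\ref{lem:ordered} applies with $M\le3W\ell$. Thus $x=\ell/D$ satisfies $2^{x/2}\le15(1+3Wx)$, which forces $x\le C\log(eW)$.
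\end{proof}

\subsection{Chaining without alignment}

We work in the setting of Theorem~\ref{thm:agree}. A \emph{predictor} $g$ is a sequence of functions $g_t(\sigma_1,\dots,\sigma_{t-1})\in\{\pm1\}$. On a branch $\sigma$, write
\[
A_g=\{t\in T:g_t=\sigma_t\},\qquad A_h=\{t\in T:h(x_t)=\sigma_t\}.
\]
The predictors below are variants of Littlestone's algorithm \cite{Lit}. Indexing them by their update times goes back to \cite{BPS}, and subsampling the updates to \cite{ABDMNY}. Here the potential is an average over random sets of future rounds.

\begin{lemma}\label{lem:prior}
For every integer $j\ge1$ with $4^jD\le m$, there is a distribution $\pi_j$ on predictors with the following property. For every branch $\sigma$ and every $h\in\cH$, some distribution $Q_j$ on predictors satisfies
\[
\E_{g\sim Q_j}|A_h\setminus A_g|\le26j4^{-j}m,\qquad \KL(Q_j\|\pi_j)\le40j^2D.
\]
\end{lemma}

\begin{proof}
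Put $q=D/m\le1/4$ and $p=4^jq\le1$. Let $Z_t$ be the set of points at the active nodes of level $t$.

\emph{The potential.} For $G\subseteq\cH$ and $B\subseteq[n]$, consider trees whose internal nodes have marks in $B$, strictly increasing along each branch, such that a node marked $t$ has its point in $Z_t$. Let $\lambda(G,B)$ be the largest depth of such a tree shattered by $G$, with $\lambda(\emptyset,B)=-1$. Now let $B$ contain each round independently with probability $p$, and define
\[
\Phi_t(G)=\E\,\lambda\big(G,B\cap\{t+1,\dots,n\}\big).
\]
For nonempty $G$ we have $\Phi_{t-1}(G)\ge\Phi_t(G)\ge0$.

Cut $B$ into $M=\lceil|B|/w\rceil$ consecutive groups of at most $w$ rounds. The union of the sets $Z_t$ over a group has at most $Kw$ points, and $\E M\le1+pm=1+4^jD$. Lemma~\ref{lem:ordered} and Jensen's inequality give
\begin{equation}\label{eq:start}
\Phi_0(\cH)\le2D\log_2\big(15(2+4^j)\big)\le13jD.
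\end{equation}
For nonempty $G$ and $x\in Z_t$, put $G_y=\{h\in G:h(x)=y\}$. For every $B'\subseteq\{t+1,\dots,n\}$,
\[
\lambda(G,B'\cup\{t\})\ge\tfrac12\big(1+\lambda(G_{+1},B')+\lambda(G_{-1},B')\big).
\]
Indeed, if the two values on the right differ, the larger one suffices. If they are equal and nonnegative, join the two trees under a root $x$ marked $t$. If both equal $-1$, the right side is negative. Conditioning on whether $t\in B$, we obtain
\begin{equation}\label{eq:drop}
\Phi_{t-1}(G)\ge(1-p)\Phi_t(G)+p\min_{y=\pm1}\Phi_t(G_y)+\frac p2.
\end{equation}

\emph{The distribution $\pi_j$.} For $U\subseteq[n]$, the predictor $g^U$ maintains a class $G$, initially $\cH$. In an active round it forms $G_{\pm1}$ at the point $x_t$ and predicts a sign $y$ maximizing $\Phi_t(G_y)$. It predicts $+1$ in case of a tie and in inactive rounds. If $t\in U$ and round $t$ is active, it then replaces $G$ by $G_{\sigma_t}$. Let $\pi_j$ be the law of $g^U$ when $U$ contains each round independently with probability $q$.

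\emph{The distribution $Q_j$.} Fix $\sigma$ and $h$, and generate $U$ round by round. Call $t$ a \emph{miss} if $t\in A_h$ and $g^U_t\ne\sigma_t$. This depends only on $U\cap[t-1]$. Include $t$ in $U$ with probability $p$ at a miss, with probability zero in other active rounds, and with probability $q$ in inactive rounds. Let $Q_j$ be the law of $g^U$.

Along $\sigma$, the class $G$ always contains $h$. At a miss, $\sigma_t$ attains the minimum in \eqref{eq:drop}, so the potential falls by at least $p/2$ in conditional expectation. In other rounds it does not increase. By \eqref{eq:start}, the expected number $N$ of misses is at most $26jD/p=26j4^{-j}m$, which is the first claim.

In the chain rule for the relative entropy of the two laws of $U$, a miss contributes at most $p\log(p/q)$. Any other active round contributes $-\log(1-q)\le2q$, and an inactive round contributes nothing. By data processing,
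\[
\KL(Q_j\|\pi_j)\le Npj\log4+2qm\le40j^2D.\qedhere
\]
\end{proof}

We now chain these distributions. Chaining with priors in place of finite covers was used in \cite{AuB,ABDMNY,BDR}.

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
If $m<4D$, then $|A_h|\le2\sqrt{mD}$ and we are done. Otherwise let $J=\lfloor\log_4(m/D)\rfloor\ge1$. Let $\pi_0=Q_0$ be concentrated on the constant predictor $+1$. For $1\le j\le J$, put $\eta_j=2^{j-1}\sqrt{D/m}\le1/2$ and
\[
M_j=\E_{(g,g')\sim\pi_{j-1}\otimes\pi_j}\Big[(1+\eta_j)^{|A_{g'}\setminus A_g|}(1-\eta_j)^{|A_g\setminus A_{g'}|}\Big].
\]
The bracket equals $\prod_{t\in T}\big(1+\eta_j\sigma_t(g'_t-g_t)/2\big)$. Both the predictions and the event $t\in T$ are determined before $\sigma_t$, so $\E_\sigma M_j=1$. Similarly, $\E_\sigma\exp(a\sum_{t\in T}\sigma_t-a^2|T|/2)\le1$ for all $a$. By Markov's inequality, the bounds
\[
\sum_{t\in T}\sigma_t\le2\sqrt{mD},\qquad M_j\le e^{2jD}\quad(1\le j\le J)
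\]
hold together except with probability $e^{-2D}+\sum_{j\ge1}e^{-2jD}\le e^{-D}$. Fix a branch on which they hold, and fix $h\in\cH$.

Take $Q_j$ from Lemma~\ref{lem:prior}, and set $a_j=\E_{Q_j}|A_g|$ and $k_j=26(j+1)4^{-j}m$. Then $a_0\le|T|/2+\sqrt{mD}$, and $\E_{Q_j}|A_h\setminus A_g|\le k_j$ for $0\le j\le J$. Let $v_j$ be the mean of $|A_g\setminus A_{g'}|$ under $Q_{j-1}\otimes Q_j$. The mean of $|A_{g'}\setminus A_g|$ is then $v_j+a_j-a_{j-1}$. The change-of-measure inequality $\E_Q\varphi\le\KL(Q\|\pi)+\log\E_\pi e^\varphi$ gives
\[
(a_j-a_{j-1})\log(1+\eta_j)+v_j\log(1-\eta_j^2)\le82j^2D.
\]
Since $\log(1+\eta_j)\ge\eta_j/2$ and $-\log(1-\eta_j^2)\le2\eta_j^2$, it follows that
\begin{equation}\label{eq:step}
a_j-a_{j-1}\le164j^2D/\eta_j+4\eta_jv_j.
\end{equation}

Suppose that $a_{j-1}\le|A_h|$. Then
\[
\E_{Q_{j-1}}|A_g\setminus A_h|=a_{j-1}-|A_h|+\E_{Q_{j-1}}|A_h\setminus A_g|\le k_{j-1}.
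\]
As $A_g\setminus A_{g'}\subseteq(A_g\setminus A_h)\cup(A_h\setminus A_{g'})$, we get $v_j\le k_{j-1}+k_j$. Thus \eqref{eq:step} yields $a_j-a_{j-1}\le Cj^22^{-j}\sqrt{mD}$.

Let $j^*$ be the first index with $a_{j^*}>|A_h|$, or $J$ if there is none. Summing the increments up to $j^*$ gives $a_{j^*}\le|T|/2+C\sqrt{mD}$. In either case $|A_h|\le a_{j^*}+k_J$, and $k_J\le26\cdot2^{-J}m\le52\sqrt{mD}$.
\end{proof}

\subsection{Symmetrization at optimal scale}

We use the following form of the Poisson representation of \cite{LE}, and include a proof to cover singular parts.

\begin{lemma}\label{lem:poisson}
For each distribution $\mu$ there is a random seed $\omega$, containing a list $z_1,z_2,\ldots\in\X$, with the following property. From $\omega$ and any distribution $P$ one can measurably construct a point $Y\sim P$ and a rank $R\in\{1,2,\dots,\infty\}$ such that $Y=z_R$ whenever $R<\infty$, and
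\[
\Pr[R>a\rho(Y)]\le2/a\quad\text{for all }a>0,\qquad\text{where }\rho=\max\{1,dP/d\mu\}.
\]
\end{lemma}

\begin{proof}
The seed consists of independent uniform variables and a Poisson process $(z_i,\tau_i)$ on $\X\times(0,\infty)$ of intensity $\mu\otimes\mathrm{Leb}$, listed by increasing $\tau_i$. Let $\varphi\mu$ be the absolutely continuous part of $P$, and let $\alpha$ be its mass. With probability $1-\alpha$, draw $Y$ from the normalized singular part and put $R=\infty$. Then $\rho(Y)=\infty$, so the event $R>a\rho(Y)$ does not occur.

Otherwise let $R$ minimize $\alpha\tau_i/\varphi(z_i)$, let $\Theta$ be the minimum, and put $Y=z_R$. The pairs $(z_i,\alpha\tau_i/\varphi(z_i))$ with $\varphi(z_i)>0$ form a Poisson process of intensity $(\varphi\mu/\alpha)\otimes\mathrm{Leb}$. Hence $Y\sim\varphi\mu/\alpha$, and $\Theta$ is a standard exponential variable independent of $Y$. Given $(Y,\Theta)$, the other original points form a Poisson process of intensity $\mu\otimes\mathrm{Leb}$ restricted to $\{\alpha\tau>\Theta\varphi(z)\}$. Therefore
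\[
\E[R-1\mid Y,\Theta]\le\tau_R=\Theta\varphi(Y)/\alpha.
\]
In this case $R/\rho(Y)$ has mean at most $1+1/\alpha$. The case has probability $\alpha$, so Markov's inequality gives the bound $(\alpha+1)/a\le2/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
\emph{1. The coupling.} Take independent uniform signs $\sigma_t$ and independent seeds $\omega_t^+,\omega_t^-$ for $\mu_t$. Having constructed $X_1,\dots,X_{t-1}$, apply Lemma~\ref{lem:poisson} to $P_t$ and $\omega^s_t$ to obtain $(Y_t^s,R_t^s)$ for $s=\pm1$. Put $X_t=Y_t^{\sigma_t}$ and $X'_t=Y_t^{-\sigma_t}$. Let $\G_t$ be generated by the seeds and signs of the first $t$ rounds. Given $\G_{t-1}$, the points $X_t,X_t'$ are independent with law $P_t$, which depends only on $X_1,\dots,X_{t-1}$. Thus $X$ has the prescribed law, and $\E[f(X_t')\mid X]=P_tf$.

\smallskip\noindent
\emph{2. Integration over thresholds.} Let $I=[-1+\gamma/2,\,1-\gamma/2]$. For $a,b\in[-1,1]$,
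\[
a-b\le\gamma+\int_I\big(\one[a\ge r+\gamma/2]+\one[b\le r-\gamma/2]-1\big)\,dr,
\]
because the two indicators integrate to at least $1+a-\gamma$ and $1-b-\gamma$, while $|I|=2-\gamma$. For any partial function $h$,
\[
\one[h(X_t)=+1]+\one[h(X_t')=-1]=\sum_{s=\pm1}\one[h(Y_t^s)=s\sigma_t].
\]
Define $\Delta_{r,s}=\max_{h\in\cH_r}|\{t:h(Y_t^s)=s\sigma_t\}|-n/2$. Taking $a=f(X_t)$ and $b=f(X_t')$, summing over $t$, and conditioning on $X$, we get
\begin{equation}\label{eq:layer}
V:=\sup_{f\in\F}\sum_{t=1}^n\big(f(X_t)-P_tf\big)\le n\gamma+\E\Big[\int_I(\Delta_{r,+1}+\Delta_{r,-1})\,dr\;\Big|\;X\Big].
\end{equation}
In Steps 3 and 4 we show that, for fixed $r,s$ and every $\delta\in(0,1)$,
\begin{equation}\label{eq:tail}
\Pr\big[\Delta_{r,s}>C_1\Psi+C_1\sqrt{n\beta}\big]\le\delta,\qquad\beta=\log(2/\delta),
\end{equation}
with $C_1$ universal. We may assume $\beta\le n$. We drop the superscript $s$, noting that the signs $s\sigma_t$ are again independent and uniform.

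\smallskip\noindent
\emph{3. Most rounds have small rank.} For integers $j,u\ge0$, call round $t$ \emph{$(j,u)$-good} if
\[
R_t\le2^j\rho_t(Y_t)\qquad\text{and}\qquad d_\gamma\big(4^j\rho_t(Y_t)\big)\le u.
\]
Let $b_t$ indicate that this fails, let $e_t=\one[d_\gamma(4^jL_t)>u]$, and let $p_t=\E[e_t\mid\G_{t-1}]$. Since $X_t$ and $Y_t$ have the same conditional law, Lemma~\ref{lem:poisson} gives $\E[b_t\mid\G_{t-1}]\le p_t+2^{1-j}$. An indicator $b$ of mean $p$ satisfies $\E e^b\le e^{2p}$ and $\E e^{-b}\le e^{-p/2}$. Hence $\exp\sum_t(b_t-2p_t-2^{2-j})$ and $\exp\sum_t(p_t/2-e_t)$ both have mean at most one.

Put $\xi=\log(4(n+1)^2/\delta)$, so that $1<\xi\le C\sqrt{n\beta}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\sum_tb_t\le4\sum_te_t+4n_j+5\xi\qquad\text{for all }0\le j,u\le n.
\]
Let $J$ be the least $j$ with $n_j\le\max\{u_j,\xi\}$. For $j<J$, both $j$ and $u_j$ are at most $n$. When $u=u_j$, the equality $e_t=1$ implies $L_t>L^*_{\lceil n_j\rceil}$, so $\sum_te_t\le n_j$. On this event, therefore,
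\begin{equation}\label{eq:bad}
\text{for every }j<J,\text{ at most }13n_j\text{ rounds are not }(j,u_j)\text{-good}.
\end{equation}

\smallskip\noindent
\emph{4. Grouping the rounds.} Condition on all the seeds. Then $Y_t$, $R_t$, and $\rho_t$ are functions of the preceding signs, so the points $Y_t$ form a tree. Fix a nondecreasing sequence $v=(v_0,\dots,v_j)$ of nonnegative integers. On each branch, consider the rounds that are $(j,v_j)$-good but not $(i,v_i)$-good for any $i<j$. Declare the first $\lfloor26n_j\rfloor$ of them active, or all of them if there are fewer, and call this set $T_v$. Whether $t\in T_v$ is determined by the preceding signs.

If there are active nodes, let $K\le\infty$ be their largest rank. The active nodes of a level use the same list, so they carry at most $K$ points. Goodness at a node of rank $K$ gives $\dim_{2^jK}(\cH_r)\le v_j$. Apply Theorem~\ref{thm:agree} with $m=26n_j$, $w=2^j$, and $D=2(v_j+j+1)+\lceil\beta\rceil$. Except with probability $e^{-D}$,
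\begin{equation}\label{eq:group}
\max_{h\in\cH_r}\big|\{t\in T_v:h(Y_t)=s\sigma_t\}\big|\le\frac{|T_v|}2+C\sqrt{n_j(v_j+j+1+\beta)}.
\end{equation}
This is trivial if there are no active nodes. For given $j$ and $v_j=u$, there are $\binom{u+j}j\le2^{u+j}$ sequences $v$. Since
\[
\sum_{j,u\ge0}2^{u+j}e^{-2(u+j+1)-\beta}\le\delta/2,
\]
inequality \eqref{eq:group} holds for all $v$ simultaneously with probability at least $1-\delta/2$.

Suppose that this event and \eqref{eq:bad} both hold. The sequence $(u_j)$ is nondecreasing, so we may use the disjoint sets $T_{(u_0,\dots,u_j)}$ for $j<J$. By \eqref{eq:bad}, none of them is truncated, and they cover all but at most $26n_J$ rounds. The latter is also true if $J=0$. Hence
\[
\Delta_{r,s}\le C\sum_{j<J}\sqrt{n_j(u_j+j+1+\beta)}+26n_J.
\]
By the definition of $J$, we have $\sum_{j<J}\sqrt{n_ju_j}\le\Psi$ and $n_J\le\Psi+\xi$. The remaining terms sum to at most $C\sqrt{n\beta}$. This proves \eqref{eq:tail}.

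\smallskip\noindent
\emph{5. Removing the ghost sample.} By \eqref{eq:tail}, each $W_{r,s}=(\Delta_{r,s}-C_1\Psi)_+$ satisfies $\E\exp(cW_{r,s}^2/n)\le2$. Let $W$ be the average of $\E[W_{r,s}\mid X]$ over $r\in I$ and $s=\pm1$. Jensen's inequality gives $\E\exp(cW^2/n)\le2$. As $\Psi$ is a function of $X$, inequality \eqref{eq:layer} gives $V\le n\gamma+4C_1\Psi+4W$. Markov's inequality now yields the required bound on $V/n$ with probability $1-\delta/2$. Applying the same argument to $-\F$, which has the same dimensions, completes the proof.
\end{proof}

\subsection{Main result}

We begin with the construction for the lower bounds. Let $\cH\subseteq\{\pm1\}^{\mathcal Z}$ be a binary class. Let $\mathcal B$ be the set of step functions on $[0,1]$ with rational breakpoints and rational values in $(-1,1)$. Using the perturbation of \cite{AHMW}, let $\F_\cH$ consist of the functions
\[
f_{h,b}(z,y,\theta)=\Big(1-\frac\gamma2\Big)yh(z)+\frac\gamma2b(\theta),\qquad h\in\cH,\ b\in\mathcal B,
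\]
on $\mathcal Z\times\{\pm1\}\times[0,1]$.

\begin{lemma}\label{lem:walk}
The class $\F_\cH$ has $\fat_\gamma(\F_\cH)=\VC(\cH)$ and $d_\gamma(K)=\dim_K(\cH)$ for all $K$. Suppose that $\cH$ shatters a tree of depth $\ell$ with $w_i$ distinct points on level $i$. Split $[n]$ into consecutive blocks of positive lengths $N_1,\dots,N_\ell$. Then there are a sequence and references with $L_t\le w_i$ on block $i$ and
\[
\Rep(\F_\cH,X)\ge\gamma+\frac1{2n}\sum_{i=1}^\ell|S_i|,
\]
where the $S_i$ are independent sums of $N_i$ independent uniform signs. In particular, with probability at least $1/8$, we have $\Rep(\F_\cH,X)\ge\gamma+\frac1{6n}\sum_i\sqrt{N_i}$.
\end{lemma}

\begin{proof}
The value of $f_{h,b}$ lies in $(1-\gamma,1)$ or in $(-1,-1+\gamma)$, according to the sign of $yh(z)$. A high value and a low value for the same threshold cannot lie in the same interval. So at any point where both occur, high implies $yh(z)=1$ and low implies $yh(z)=-1$. Dropping $(y,\theta)$ and reversing the labels where $y=-1$ turns a shattered set or tree into one shattered by $\cH$, without increasing the width. For the converse take $y=1$, $\theta=0$, $b=0$, and threshold zero.

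During block $i$, let $X_t=(z,y_t,\theta_t)$, where $z$ is the point at the current node and $y_t,\theta_t$ are fresh uniform variables. Let $S_i$ be the sum of the $y_t$ in the block, and move to the child given by its sign, taking $+1$ at zero. Let $\mu_t$ be the product of the uniform distributions on the points of level $i$, on $\{\pm1\}$, and on $[0,1]$. Then $L_t=w_i$ and $P_tf_{h,b}=\frac\gamma2\int b$. Choose $h$ realizing the branch. Choose $b$ close to $1$ on very short intervals around the $\theta_t$, and close to $-1$ elsewhere. Taking the supremum gives the displayed bound.

Finally, let $S=\sum_i|S_i|$ and $s=\sum_i\sqrt{N_i}$. Khintchine's inequality gives $\E S\ge s/\sqrt2$, and Minkowski's gives $\E S^2\le s^2$. By the Paley--Zygmund inequality, $\Pr[S\ge s/3]\ge1/8$.
\end{proof}

As in the lower bound of \cite{HRS}, we use a product of threshold classes. Let $\cH^{(d)}$ consist of the functions on $[d]\times(0,1)$ that equal $+1$ at $(i,z)$ exactly when $z\le a_i$, where $a\in\mathbb Q^d$. Its VC dimension is $d$. Interleaving $d$ binary searches, one for each $a_i$, in any fixed order gives a shattered tree. A level that performs the $l$th step of one search has $2^{l-1}$ distinct points.

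\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} For a $K$-smooth sequence, Theorem~\ref{thm:width} gives $u_j\le d_\gamma(4^jK)\le C(j+1)d_\gamma(K)$. Thus $\Psi\le C\sqrt{nd_\gamma(K)}$, and Theorem~\ref{thm:master} gives the sample bound. The inequalities $d_\gamma(K)\le\sfat_\gamma(\F)$ and $d_\gamma(1)\le\fat_\gamma(\F)$ follow from the definitions. Theorem~\ref{thm:width} then gives $d_\gamma(K)\le C\,\fat_\gamma(\F)\log(eK)$.

\emph{Lower bound.} Take $\F_\cH$ and any integer $1\le D\le\dim_K(\cH)$. For $\eps\le1/10$, let $n=\lfloor D/(100\eps^2)\rfloor\ge D$, and use $D$ blocks of length at least $n/(2D)$ in Lemma~\ref{lem:walk}. The sequence is $K$-smooth. With probability at least $1/8$, its error is at least $\gamma+\frac19\sqrt{D/n}>\gamma+\eps$. So $m_{\gamma,K}(\eps,\delta)>n$ for $\delta<1/8$.

For the confidence term, use a single block. The binomial tail bound $\Pr[|S_1|>2\eps n]\ge ce^{-C\eps^2n}$, valid for $\eps\le1/10$, gives $m_{\gamma,K}(\eps,\delta)\ge c\log(2/\delta)/\eps^2$ for small $\delta$. The larger of the two lower bounds is at least half their sum. For the final assertion, take $\cH^{(d)}$ and run each search for $\lfloor\log_2(2K)\rfloor$ steps.
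\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\emph{Upper bound.} Let $\phi(k)=\min\{1,\sqrt{d\log(eL_k^*)/k}\}$. This is nonincreasing, and $\phi(1)=1$. Theorem~\ref{thm:width} gives $u_j\le Cd(j+\log(eL^*_{\lceil n_j\rceil}))$. Since $\lceil n_j\rceil\le2n_j$ when $n_j\ge1$,
\[
\Psi\le C\min\{n,\sqrt{nd}\}+C\sum_{j\ge0}n_j\phi(\lceil n_j\rceil).
\]
The minimum is at most $n\phi(n)$, and $n_j\phi(\lceil n_j\rceil)\le2\int_{n_j/2}^{n_j}\phi(\lceil x\rceil)\,dx$. Hence $\Psi\le C\sum_k\phi(k)$, and Theorem~\ref{thm:master} applies.

\emph{Lower bound.} Use $\F_\cH$ with $\cH=\cH^{(d)}$. For $i\ge0$, let
\[
I_i=\{k:2^i\le\log(eK_k)<2^{i+1}\},\qquad D_i=\min\{|I_i|,\,d\lceil2^{i-1}\rceil\}.
\]
The sequence runs in phases $i=0,1,\dots$, skipping those with $I_i$ empty. Phase $i$ has $|I_i|$ rounds, split into $D_i$ blocks of length at least $|I_i|/(2D_i)$. Each block performs one search step, and each search receives at most $\lceil2^{i-1}\rceil$ of these steps.

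By the end of phase $i$, no search has made more than $2^i$ steps. The ratios in that phase are therefore at most $2^{2^i-1}\le K_k$ for every $k\in I_i$. It follows that $L_k^*\le K_k$ for all $k$. The square roots of the block lengths in phase $i$ sum to at least $\sqrt{|I_i|D_i/2}$, whereas
\[
\sum_{k\in I_i}\min\Big\{1,\sqrt{\frac{d\log(eK_k)}k}\Big\}\le\min\Big\{|I_i|,\,2\sqrt{d2^{i+1}|I_i|}\Big\}\le4\sqrt{|I_i|D_i}.
\]
Sum over $i$ and apply Lemma~\ref{lem:walk}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tc}]
Put $\Lambda=\log\frac n{d(1+\kappa)}\ge2$ and $k_0=\lceil\sqrt{nd(1+\kappa)}\rceil$. Then $c\Lambda\le\log(n/k_0)\le\Lambda/2$.

For the upper bound, let $\mu_t$ be the law of $X_t$, and set $U=\sum_t(\log L_t-1)_+$. The inequality $x(\log x-1)_+\le x\log x-x+1$ and the chain rule give $\E U\le\sum_t\E\,\KL(P_t\|\mu_t)\le\kappa n$. Applying Cauchy--Schwarz to the terms with $k>k_0$, we find
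\[
\sum_k\phi(k)\le k_0+2\sqrt{2nd}+\sqrt{d\Lambda U}.
\]
Take expectations and integrate the tail bound of Theorem~\ref{thm:path}.

For the lower bound, use Theorem~\ref{thm:path} with $\log K_k=\kappa n/(\Lambda\max\{k,k_0\})$. Total correlation is at most the relative entropy with respect to any product law. Here it is therefore at most $\sum_k\log K_k\le\kappa n(1+\Lambda/2)/\Lambda\le\kappa n$. Each summand in the lower bound is at least $\sqrt{d/n}$. For $k\ge k_0$, it is also at least $\sqrt{d\kappa n/\Lambda}/k$. The sum is thus at least $c(\sqrt{nd}+\sqrt{d\kappa n\Lambda})$. Since this construction always has error at least $\gamma$, the bound on the expectation follows.
\end{proof}

\subsection{Arbitrary estimators}

We use the classical agnostic lower bound \cite[Theorem~5.2]{AnB}. For small $\eps,\delta$, learning a binary class of VC dimension $d_0\ge1$ to excess risk $\eps$ with confidence $1-\delta$ requires $\Omega((d_0+\log(1/\delta))/\eps^2)$ samples. Its proof averages over a fixed finite family of distributions, so it also applies to randomized learners.

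\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{The hidden entry.} For integers $N>n\ge1$, a \emph{table} is a map $v:[N]^n\to\{\pm1\}$. Let $v^{(i)}$ be its restriction to the tuples in which $i$ does not occur. Let $\mathcal W_{n,N}$ be the set of all pairs $(i,v^{(i)})$, and let $\mathcal W$ be the disjoint union of these sets. For a table $v$ and a tuple $I\in[N]^n$, define $g_{v,I}$ on $\mathcal W$ as follows. At $(i,u)\in\mathcal W_{n,N}$ it equals $u(I)$, provided that $i$ does not occur in $I$ and $u$ agrees with $v^{(i)}$ except possibly at $I$. Everywhere else it is zero. This function does not depend on the entry $v(I)$.

If one of these functions takes the values $(+1,+1)$ on two points, their partial tables agree wherever both are defined. If one takes the values $(+1,-1)$, their partial tables disagree at some tuple. So no pair of points receives both patterns.

\emph{The class.} Let $d_0=\lfloor d/3\rfloor$ and $\X=\mathcal W\times[d_0]\times\{\pm1\}$. Write $h_a(j,y)=a_jy$ for $a\in\{\pm1\}^{d_0}$. Let $\F$ consist of the functions
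\[
f_{a,\tau,g}(w,j,y)=(1-\gamma)h_a(j,y)+\tau g(w),
\]
where $\tau\in(0,\gamma)$ is rational and $g$ is one of the functions above.

Suppose that $k$ points are fat-shattered, and fix $a$. At a point where functions with this $a$ attain both high and low values, high forces $g=+1$ and low forces $g=-1$, because $|\tau g|<\gamma$. Hence the patterns realized with this $a$ shatter no pair, and by Sauer's lemma there are at most $k+1$ of them. Thus $2^k\le2^{d_0}(k+1)$, which implies $k\le3d_0\le d$.

\emph{The reduction.} Suppose that, for every distribution, $\widehat E$ has error at most $\gamma+\eps$ with probability at least $1-\delta$. Choose $\tau$ and $N>n$ with $\tau(1-n/N)\ge\gamma-\eps$. Let $\nu_v$ be the law of $(i,v^{(i)})$ for uniform $i\in[N]$. Given a distribution $\D_0$ on $[d_0]\times\{\pm1\}$, draw a uniform table $v$ and a sample $S$ of size $n$ from $\nu_v\otimes\D_0$. Let $I$ be the tuple of its indices $i$. No sample point displays the entry $v(I)$, so this entry is a uniform sign independent of $(S,g_{v,I})$.

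Put $e(a)=\widehat E(S,f_{a,\tau,g_{v,I}})$ and $\Delta(a)=e(a)-(1-\gamma)\D_0h_a$. The true mean of $f_{a,\tau,g_{v,I}}$ is $(1-\gamma)\D_0h_a+\tau'v(I)$, where $\tau'\ge\tau(1-n/N)$ depends only on $I$. Given $(S,g_{v,I})$, the largest error is therefore at least $\max_a|\Delta(a)|+\gamma-\eps$ with probability at least $1/2$. It follows that
\[
\Pr\big[\max_a|\Delta(a)|>2\eps\big]\le2\delta.
\]
The classifier $j\mapsto a_j$ has risk $(1-\D_0h_a)/2$. So, with probability at least $1-2\delta$, a maximizer of $e(a)$ has excess risk at most $2\eps/(1-\gamma)\le4\eps$. A learner holding $n$ samples from $\D_0$ can generate $v$ and $I$ itself and output this maximizer. The agnostic lower bound gives $n=\Omega((d+\log(1/\delta))/\eps^2)$, which proves the theorem.
\end{proof}

\end{document}
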